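# The Worst-Case Error of Combining Knowledge from Selected Sources in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The tables of a Bayesian network are often taken from selected subpopulations, such as the patients of a hospital. Druzdzel and Díez (2003) proved that a network quantified from one subpopulation is correct for that subpopulation if its graph is linearly ordered. We replace this sufficient condition by a sharp error bound for every graph and every query. Suppose that the probability of entering source $j$ varies by a factor of at most $\Gamma_j$. We show that the worst-case multiplicative error of a posterior probability, over all finite state spaces and parameters, is exactly $\prod_j\Gamma_j^{\kappa_j}$, where the integers $\kappa_j$ are computed from the graph in polynomial time. The formula covers subpopulation models, as well as general-population models built from any number of sources. For arbitrary combinations of sources and target, we obtain the error up to a factor independent of the graph, and a necessary and sufficient condition for it to vanish. For the joint distribution of a subpopulation, the exponent is zero on linearly ordered graphs and at least two on all others.

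**Keywords:** Bayesian networks, selection bias, combining knowledge, sensitivity analysis, sharp bounds.

## 1. Introduction

A knowledge engineer can seldom take all the numbers in a Bayesian network from a random sample of the population of interest. Some come from a survey, others from a clinic, and each source has its own way of selecting individuals. The engineer needs to know how far the answers of the assembled network can be from the truth.

Druzdzel and Díez (2003) identified two safe situations. Their Theorem 1 says that selection leaves the table of a node unchanged if that node is not an ancestor of the selection variable. Their main result, Theorem 4, concerns *linearly ordered* graphs, in which any two parents of the selection variable, or of one of its ancestors, are adjacent. On such a graph, the product of the subpopulation tables is the subpopulation distribution. On other graphs they add links, at the price of larger tables. Their theorem gives no guarantee when those links are left out, or when biased tables from several sources are mixed.

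Much is known about the qualitative effects of selection. Richardson and Spirtes (2002) describe the independencies that survive it, and Armen and Evans (2018) study further constraints. Van Oostrum et al. (2022) ask when one graph can represent the conditional distributions of another. Bareinboim et al. (2014) and Chen and Mooij (2026) give criteria for identifying quantities from selected data.

On the quantitative side, Smith and VanderWeele (2019) bound the selection bias of a risk ratio, and Duarte (2026) treats sensitivity analysis in causal diagrams as a mathematical program. Cozman (1997) and Chan and Darwiche (2002, 2005) bound the response of a query to perturbations of a distribution or its tables. In our problem, however, one mechanism perturbs many tables, and the perturbations may either cancel or accumulate. To our knowledge, the resulting worst-case error has not been determined for general graphs.

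We determine it in Theorem 3. Three graphical rules cancel biases in pairs, and each remaining pair of factors costs one power of the selection strength. The proof shows that cancellations which hold only on average can all be made together, that the rules miss no cancellation, and that all remaining factors can approach their worst values in a single model.

Several ingredients are borrowed. The strength parameter is in the tradition of Rosenbaum (1987). The restriction to requisite tables is standard (Shachter, 1998), as is the use of products of models to combine counterexamples (Geiger and Pearl, 1993). The closest precedent for our first rule is in Rotnitzky and Smucler (2020) and Guo et al. (2023). They use conditions of the same kind to cancel conditional expectations in an efficient influence function.

Section 2 sets up the problem, and Section 3 gives two motivating examples. Section 4 states the results, Section 5 draws conclusions, and the Appendix contains the proofs.

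We write $X_v$ for the variable at node $v$, and $X_A$ for the variables in a set $A$. The parents of $v$ are $\mathrm{pa}(v)$, and its family is $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$. The set $\mathrm{An}(A)$ consists of $A$ and its ancestors. The set $\mathrm{De}(v)$ consists of $v$ and its descendants, selection nodes excluded.

## 2. Conceptual Framework

### 2.1 Bayesian Networks and Separation

We fix an acyclic directed graph with a set $V$ of $n$ ordinary nodes and with childless binary selection nodes $S_1,\dots,S_m$. A *model* gives each ordinary node a finite state space and a strictly positive table. It also specifies selection probabilities

$$w_j=P(S_j=1\mid X_{\mathrm{pa}(S_j)})>0 .$$

Expectations refer to the general population $P$.

The moral graph of an ancestral set joins two nodes when they belong to the family of a common member of that set. We write $A\perp A'\mid W$ if, after deleting $W$ from the moral graph of $\mathrm{An}(A\cup A'\cup W)$, no connected component meets both $A$ and $A'$. The three sets may overlap. This is d-separation, and we use two standard facts about it. Separation implies conditional independence in every model (Lauritzen et al., 1990). Without separation, conditional independence fails in some model (Meek, 1995).

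### 2.2 Sources and Selection Strength

*Source* $j$ is the subpopulation $P_j=P(\cdot\mid S_j=1)$. The general population is treated as a source whose selection node has no parents. Given numbers $\Gamma_j\ge1$, a model is *admissible* if $\max w_j\le\Gamma_j\min w_j$ for every $j$.

For $A\subseteq V$, let $h^j_A=\mathbb E[w_j\mid X_A]$. Bayes' theorem gives

$$P_j(x_v\mid x_{\mathrm{pa}(v)})=P(x_v\mid x_{\mathrm{pa}(v)})\,\frac{h^j_{\mathrm{fa}(v)}}{h^j_{\mathrm{pa}(v)}} . \tag{1}$$

The part of $A$ that is relevant to selection is

$$r_j(A)=\{a\in A:\ a\not\perp S_j\mid A\setminus\{a\}\}.$$

These are exactly the coordinates with which $h^j_A$ varies in some model. Since every configuration has positive probability, $h^j_A=h^j_{r_j(A)}$. Consequently,

$$h^j_A=h^j_{A'}\text{ in all models}\iff r_j(A)=r_j(A') . \tag{2}$$

If $v\in V$ is an ancestor of $S_j$, a directed path from $v$ to $S_j$ shows that

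$$r_j(\mathrm{pa}(v))=\mathrm{pa}(v),\qquad v\in r_j(\mathrm{fa}(v)). \tag{3}$$

### 2.3 Assembling a Network

A *plan* $\sigma$ assigns a source to each ordinary node. The assembled network is

$$\widehat P(x)=\prod_{v\in V}P_{\sigma(v)}(x_v\mid x_{\mathrm{pa}(v)}).$$

It is to be used in a *target* population, the source $\tau$. A *query* consists of a nonempty set $Y\subseteq V$ and a disjoint, possibly empty, evidence set $E\subseteq V$. We put $B=Y\cup E$. The error at a configuration $b=(y,e)$ is

$$\rho=\frac{\widehat P(y\mid e)}{P_\tau(y\mid e)} .$$

## 3. Problems of Judging Tables One at a Time

### 3.1 Biases That Accumulate

Consider a disease with prior odds $10^{-7}$ and six conditionally independent symptoms. Each symptom has sensitivity $0.3$ and false-positive rate $0.03$. A person is admitted to hospital with probability $0.2$ if some symptom is present, and $0.1$ otherwise. Thus $\Gamma=2$.

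For a patient with all six symptoms, the probability of the disease is $0.091$, in the hospital as well as in the general population. A network with the same causal links, quantified entirely from hospital data, returns $0.0091$.

**Analysis of the problem.** The admission probability is $0.1882$ with the disease and $0.1167$ without it. By Equation 1, each symptom table multiplies the posterior odds by $0.1167/0.1882\approx0.62$. The hospital prevalence compensates for only one of these six factors. A twofold selection effect has produced a tenfold error.

### 3.2 Biases That Cancel

Now take a chain $v_1\to\dots\to v_n$, with $n\ge3$, and let admission depend on all its nodes. Take every table from the hospital, and use the network to predict $X_{v_n}$ in the general population. Each table may be wrong by a factor close to $\Gamma$, which suggests an error of $\Gamma^n$. In fact the error is at most $\Gamma$.

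**Analysis of the problem.** By induction along the chain, the network reproduces the hospital marginal of each node. That marginal is within a factor $\Gamma$ of the population marginal. This cancellation appears only after the other variables are summed out. If $X_{v_1}$ is observed, Theorem 3 will show that the worst-case error becomes $\Gamma^{n-1}$.

### 3.3 Discussion

The first example shows that using data from the target does not keep the error below the selection strength. The second shows that counting biased tables can overstate it exponentially. A sharp bound has to depend on the graph, the plan, and the query together.

## 4. How to Compute the Worst-Case Error

### 4.1 The Exponents of a Query

Delete $E$ from the moral graph of $\mathrm{An}(B)$, and let $C$ be the union of the components that meet $Y$. A node $v\in\mathrm{An}(B)$ is *requisite* if $\mathrm{fa}(v)$ meets $C$. In that case $\mathrm{fa}(v)\subseteq C\cup E$. Let $T$ be the set of requisite nodes $v$ that are ancestors of $S_{\sigma(v)}$. For each *level* $Z\in\{B,E\}$, let $T_Z=T\cap\mathrm{An}(Z)$.

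**Definition 1** *The terms at level $Z$ are listed below. Each has a set, a source, and a sign. Terms are counted separately even if their sets coincide.*

| Term | Set | Source | Sign if $Z=B$ | Sign if $Z=E$ |
|---|---|---|---|---|
| family term of $v\in T_Z$ | $\mathrm{fa}(v)$ | $\sigma(v)$ | $+$ | $-$ |
| parent term of $v\in T_Z$ | $\mathrm{pa}(v)$ | $\sigma(v)$ | $-$ | $+$ |
| target term | $Z$ | $\tau$ | $-$ | $+$ |

Each source has equally many positive and negative terms.

**Definition 2** *Two terms with the same source $j$ and opposite signs are cancellable in the following cases.*

- **R1.** *They are the family term of $v$ and the parent term of $c$ at the same level $Z$, with $v\in\mathrm{pa}(c)\subseteq\mathrm{fa}(v)$, and*
$$\mathrm{fa}(v)\perp S_j\mid\mathrm{pa}(c)\quad\text{or}\quad\mathrm{fa}(v)\perp Z\mid\mathrm{pa}(c).$$
- **R2.** *They are the family term of $v$ and the target term at the same level $Z$, and $S_j\perp Z\mid\mathrm{fa}(v)$.*
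- **R3.** *They are at different levels, and their sets $A,A'$ satisfy $r_j(A)=r_j(A')\subseteq E$.*

*Remove cancellable pairs until none remains. The exponent $\kappa_j$ is the number of surviving positive terms of source $j$.*

There are at most $4n+2$ terms, so $O(n^2)$ separation tests suffice to compute all the exponents.

**Theorem 3** *Fix a graph, a plan, a target, a query, and strengths $\Gamma_j$. The exponents do not depend on the order of removal. Put*

$$\Lambda=\prod_j\Gamma_j^{\kappa_j},$$

*and take suprema over all admissible models and all values $y,e$.*

*(a) Suppose that the target is the general population, or that $\kappa_j=0$ for every $j\ne\tau$. Then*

$$\sup\rho=\sup\rho^{-1}=\Lambda .$$

*(b) In every case, both suprema lie between $\Lambda$ and $\Gamma_\tau^2\Lambda$.*

*(c) If all $\Gamma_j>1$, the query is answered correctly in every admissible model if and only if all exponents are zero.*

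The proof is in the Appendix. The general population always has exponent zero, so part (a) applies whenever every table comes from the target or from the general population. It therefore covers both modeling tasks of Druzdzel and Díez.

As an illustration, take the diagnostic problem of Section 3.1 with $k\ge2$ symptoms and the hospital as target. At each level, R1 cancels the family term of the disease against the parent term of one symptom. R3 cancels the two target terms, and also the two parent terms of the disease. The positive survivors are $k$ family terms at level $B$ and $k-1$ parent terms at level $E$. The worst-case error is thus exactly $\Gamma^{2k-1}$. On the two-symptom graph of Druzdzel and Díez, it is $\Gamma^3$.

For the chain of Section 3.2, allow several sources, each selecting on all nodes. Without evidence, R1 applies to any two consecutive tables from the same source. Hence $\kappa_j$ is the number of maximal runs of consecutive tables taken from source $j$. If $X_{v_1}$ is observed, then $T=\{v_2,\dots,v_n\}$ and none of the terms of these nodes cancels. With one source, the exponent is $n-1$.

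### 4.2 Subpopulation Models on Arbitrary Graphs

Suppose now that one source, with selection node $S$ and strength $\Gamma$, supplies every table and is also the target. For the joint distribution, the exponent has a direct description.

**Definition 4** *A node $c\in\mathrm{An}(S)$, possibly $S$ itself, is an heir of $v$ if $v\in\mathrm{pa}(c)\subseteq\mathrm{fa}(v)$ and $\mathrm{fa}(v)\perp S\mid\mathrm{pa}(c)$.*

**Corollary 5** *Let $\kappa$ be the number of nodes of $\mathrm{An}(S)\setminus\{S\}$ that have no heir. In every admissible model,*

$$\Gamma^{-\kappa}\ \le\ \frac{\prod_{v\in V}P(x_v\mid x_{\mathrm{pa}(v)},S=1)}{P(x\mid S=1)}\ \le\ \Gamma^{\kappa}.$$

*Both bounds are best possible for every graph and every $\Gamma$. If the graph is linearly ordered for $S$, then $\kappa=0$. Otherwise $\kappa\ge2$.*

The case $\kappa=0$ is Theorem 4 of Druzdzel and Díez. Their statement also allows zero probabilities and children of $S$. Zeros are handled by continuity. Children are handled by fixing the selection value in their tables and deleting the links out of $S$, which preserves the subpopulation distribution.

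The general-population distribution is always within a factor $\Gamma$ of the subpopulation distribution. So when $\Gamma>1$, on *every* graph that is not linearly ordered, using only the target's own tables has a strictly larger worst-case error than ignoring selection altogether.

### 4.3 Scope of the Results

The hypothesis of Theorem 3(a) cannot simply be dropped. Take $a\to v\to c$, with $\mathrm{pa}(S_1)=\{a\}$, $\mathrm{pa}(S_2)=\{a,v,c\}$, and $\Gamma_2>1$. Source 1 is the target and supplies the table of $a$, while source 2 supplies the other two. For the marginal of $c$, the rules give $\Lambda=\Gamma_2$. By the chain example, however, some model has $\widehat P(x_c\mid x_a)/P(x_c\mid x_a)>\Gamma_2$. Let $w_1$ equal $1$ at this $x_a$ and $1/\Gamma_1$ elsewhere. As $\Gamma_1\to\infty$, the error $\rho$ tends to that ratio and so exceeds $\Lambda$.

Our sharpness statements, including necessity in Theorem 3(c), range over all finite state spaces. For prescribed state spaces the upper bounds remain valid, but we do not claim that they are sharp. Large errors also concern rare events, since a probability can be overestimated by a factor $\Lambda$ only if it is at most $1/\Lambda$.

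## 5. Conclusions

Linear ordering is the zero case of an integer that measures how strongly a network can amplify selection bias. Such an integer exists for every source and every query, and it can be computed before any number is elicited. An engineer can use it to compare plans, to find the queries that a biased network still answers correctly, and to judge whether extra links are worth their cost.

Two questions remain open here. One is the exact worst case for prescribed state spaces. The other is its position in the interval of Theorem 3(b) when a selected target is served by other selected sources with nonzero exponents.

## Appendix. Proofs of Theorem 3 and Corollary 5

At level $Z$, we write $z$ for the restriction of $b$ to $Z$. The *factor* of a term with set $A$ and source $j$ is $h^j_A$ for a family term, and $1/h^j_A$ otherwise.

**Proposition 6** *We have $\rho=R_B/R_E$, where $R_Z$ is the conditional mean of the product of the factors at level $Z$:*

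$$R_Z=\mathbb E\left[\frac1{h^\tau_Z}\prod_{v\in T_Z}\frac{h^{\sigma(v)}_{\mathrm{fa}(v)}}{h^{\sigma(v)}_{\mathrm{pa}(v)}}\ \middle|\ X_Z=z\right].$$

**Proof** Tables outside $\mathrm{An}(B)$ sum out of $\widehat P(y,e)$. Among the others, requisite tables involve only $C\cup E$, and the rest do not involve $C$. Thus $\widehat P(y,e)$ is a product of two sums, of which the first uses only requisite tables and the second does not depend on $y$. Only the first affects $\widehat P(y\mid e)$.

If $v$ is not an ancestor of $S_{\sigma(v)}$, its table equals the population table by the Markov condition. We may therefore use population tables everywhere outside $T$. Sum the resulting network over the nodes outside $\mathrm{An}(Z)$ and apply Equation 1. The probability it gives to $z$ is $P(z)h^\tau_Z(z)R_Z$. Since $P_\tau(y\mid e)=P(b)h^\tau_B(b)/\bigl(P(e)h^\tau_E(e)\bigr)$, the claim follows. ■

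**Proposition 7** *Take a collection of disjoint cancellable pairs. Suppose that it contains no R2 pair, or that it covers all terms of all sources other than $\tau$. Let $L_Z$ be the product of the factors in its R1 and R2 pairs at level $Z$. Then $\mathbb E[L_Z\mid z]=1$.*

**Proof** An R1 pair satisfying the first separation has product $1$. List the other R1 pairs at level $Z$ as $(v_1,c_1),\dots,(v_k,c_k)$, with the $v_i$ in topological order, and put

$$m_i=h^{\sigma(v_i)}_{\mathrm{fa}(v_i)}\big/h^{\sigma(v_i)}_{\mathrm{pa}(c_i)} .$$

If an R2 pair at this level contains the family term of $u$, put $g=h^\tau_{\mathrm{fa}(u)}/h^\tau_Z$. Otherwise put $g=1$. Then $L_Z=g\,m_1\cdots m_k$. Also $\mathbb E[g\mid z]=1$, because R2 gives $h^\tau_{\mathrm{fa}(u)}=h^\tau_{\mathrm{fa}(u)\cup Z}$.

Delete $\mathrm{pa}(c_i)$ from the moral graph of $\mathrm{An}(Z)$, and let $U_i$ be the union of the components that meet $\mathrm{fa}(v_i)$. The second separation in R1 says that $U_i\cap Z=\emptyset$. The set $\mathrm{pa}(c_i)$ separates $U_i$ from the rest of $\mathrm{An}(Z)$, and $\mathrm{pa}(c_i)\subseteq\mathrm{fa}(v_i)\subseteq U_i\cup\mathrm{pa}(c_i)$. Hence

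$$\mathbb E[m_i\mid X_{\mathrm{An}(Z)\setminus U_i}]=\mathbb E[m_i\mid X_{\mathrm{pa}(c_i)}]=1. \tag{4}$$

Moreover, for $q\in\mathrm{An}(Z)$,

$$\mathrm{fa}(q)\cap U_i\neq\emptyset\ \Longrightarrow\ q\in\mathrm{An}(v_i). \tag{5}$$

Indeed, if $q\notin\mathrm{An}(v_i)$, a directed path from $q$ to $Z$ avoids $\mathrm{An}(v_i)\supseteq\mathrm{pa}(c_i)$. If $\mathrm{fa}(q)$ met $U_i$, this whole path would lie in $U_i$, contradicting $U_i\cap Z=\emptyset$.

By (5), no $m_l$ with $l>i$ involves a variable in $U_i$. We claim that $g$ does not either. Suppose that $\mathrm{fa}(u)$ meets $U_i$, so that $u\in\mathrm{An}(v_i)$.

*Case $\sigma(v_i)=\tau$.* There are directed paths from $c_i$ to $Z$ and to $S_\tau$. Both avoid $\mathrm{fa}(u)\subseteq\mathrm{An}(v_i)$. This contradicts the separation in R2.

*Case $\sigma(v_i)=j\ne\tau$.* By hypothesis, every term of source $j$ is paired. Start at $v_i$. Whenever the level-$Z$ parent term of the current node is paired by R1, move to the node whose family term is its partner. Each move goes to a parent, so we stop at a node $t$ whose parent term is paired by R3. By Equation 3, $\mathrm{pa}(t)\subseteq E\subseteq Z$, and so $\mathrm{pa}(t)$ misses $U_i$.

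Let $J$ be the set of nodes visited. They have source $j$, they belong to $\mathrm{De}(t)$, and their families lie in $J\cup\mathrm{pa}(t)$. Thus $\mathrm{An}(v_i)\subseteq J\cup\mathrm{An}(\mathrm{pa}(t))$. If $q\in\mathrm{An}(Z)$ and $\mathrm{fa}(q)$ meets $U_i\cap J$, then $q\in\mathrm{De}(t)$, and (5) forces $q\in J$.

Every moral edge lies in a family, so no such edge joins $U_i\cap J$ to $U_i\setminus J$. Each component of $U_i$ meets $\mathrm{fa}(v_i)\setminus\mathrm{pa}(t)\subseteq J$. Hence $U_i\subseteq J$. Taking $q=u$ now gives $u\in J$, which is impossible because $\sigma(u)=\tau$.

This proves the claim. Therefore $\mathbf 1_{X_Z=z}\,g\prod_{l>i}m_l$ is a function of $X_{\mathrm{An}(Z)\setminus U_i}$. Equation 4 removes $m_1,\dots,m_k$ in turn, leaving $\mathbb E[L_Z\mid z]=\mathbb E[g\mid z]=1$. ■

We next show that the rules miss no cancellation. Fix a source and omit its index. Write $(A,Z)\equiv(A',Z')$ if

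$$\mathbb E[h_A\mid X_Z]=\mathbb E[h_{A'}\mid X_{Z'}]$$

in every model. Two terms of this source are *equivalent* if their sets and levels are related in this way.

By linearity, such an identity holds with $w$ replaced by any real function of $X_{\mathrm{pa}(S)}$. It also holds almost surely when tables contain zeros. To see this, note that

$$\mathbb E[h_A\mathbf 1_{X_Z=z}]=\sum_a P(X_A=a,X_Z=z)\,\mathbb E[w\mid X_A=a]$$

is continuous in the tables, since each summand is at most $P(X_A=a)\max|w|$ in absolute value. Our counterexamples may thus use real $w$ and deterministic tables.

We use two constructions.

- The *product* of several populations runs them independently and gives each node the tuple of its states.
- To *flag* a set of configurations of $\mathrm{fa}(v)$, append its indicator $\xi$ to the state of every node in $\mathrm{De}(v)$. This respects the graph, because $v$ can compute $\xi$ and every other descendant can copy it from a parent. The old variables keep their distribution, and $h_{\mathrm{fa}(v)}$ is unchanged.

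**Proposition 8** *Let $(A,Z)\equiv(A',Z)$ and $c\in\mathrm{An}(Z)\cap\mathrm{An}(S)$. Then $A$ meets $\mathrm{De}(c)$ if and only if $A'$ does. If $A'=\mathrm{pa}(c)$, then $A$ misses $\mathrm{De}(c)$ and contains $A'$.*

**Proof** Let $W$ be $\mathrm{De}(c)$, or $\{a\}\cup\mathrm{De}(c)$ for a parent $a$ of $c$. Give the first node of $W$ a fair random sign $\zeta$. Let the other nodes of $W$ copy it, and make all remaining nodes constant. Since $W$ meets $\mathrm{pa}(S)$, we may take $w=\zeta$. Since $W$ meets $Z$, the variable $\mathbb E[h_A\mid X_Z]$ is $\zeta$ if $A$ meets $W$, and $0$ otherwise. So $A$ meets $W$ if and only if $A'$ does. The two choices of $W$ give the assertions. ■

**Proposition 9** *If $A$ is the set of a term at level $B$ and $(A,B)\equiv(A,E)$, then $r(A)\subseteq E$.*

**Proof** For the target term, the hypothesis is $h_B=h_E$, and Equation 2 applies. Otherwise $A$ is $\mathrm{pa}(v)$ or $\mathrm{fa}(v)$ for a requisite ancestor $v$ of $S$. Then $A\setminus E\subseteq C$, so $a\not\perp Y\mid E$ for every $a\in A\setminus E$. Suppose that $r(A)\not\subseteq E$.

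*Case 1: $A=\mathrm{pa}(v)$, or $A=\mathrm{fa}(v)$ with $v\notin E$.* Some $a\in A\setminus E$ has a directed path to $S$ whose later nodes avoid $A$. We can take any parent outside $E$ in the first situation, and $a=v$ in the second. Choose a model, a configuration $b$, and a positive function $\phi=\phi(X_a)$ with $\mathbb E[\phi\mid b]\ne\mathbb E[\phi\mid e]$.

If the path is a single link, $w=\phi$ contradicts the hypothesis. Otherwise, let its second node toss an independent fair coin $\eta\in\{0,1\}$ and append the record $\eta\phi$ to its state. Copy the record along the path, and let $w$ be the record. The states in $A$ are unchanged, so $h_A=\phi/2$.

Extend $b$ by giving every observed record the value $0$. This adds at most the independent condition $\eta=0$ to the events $X_B=b$ and $X_E=e$. The two conditional means of $h_A$ therefore differ, a contradiction.

*Case 2: $A=\mathrm{fa}(v)$ with $v\in E$.* In one model, $h_A$ differs at two configurations that agree on $A\cap E$. In another, there are a function $f$ of $X_Y$ and a value of $X_E$ at which $\mathbb E[f\mid X_A,X_E]$ varies with $X_A$. In their product we obtain a value $e$ and two configurations $a^0,a^1$ of $A$, both consistent with $e$, at which both $h_A$ and $\mathbb E[f\mid X_A,e]$ differ.

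Flag $\{a^0,a^1\}$. Since $v\in E$, the event $D=\{X_E=e,\ \xi=1\}$ specifies one value of the new evidence variables. By hypothesis, $\mathbb E[h_A\mid X_B]$ is constant on $D$, so $\mathrm{Cov}(f,h_A\mid D)=0$. But this is the covariance of two nonconstant functions on the two-point set $\{a^0,a^1\}$, and both points have positive probability. It cannot be zero. ■

**Proposition 10** *Two terms with the same source and opposite signs are cancellable if and only if they are equivalent.*

**Proof** In R1, the first separation gives $h_{\mathrm{fa}(v)}=h_{\mathrm{pa}(c)}$, and the second gives $\mathbb E[h_{\mathrm{fa}(v)}\mid X_{Z\cup\mathrm{pa}(c)}]=h_{\mathrm{pa}(c)}$. In R2, $\mathbb E[h_{\mathrm{fa}(v)}\mid X_Z]=h_Z$. In R3, $h_A$ and $h_{A'}$ are the same function of $X_E$. So cancellable terms are equivalent. For the converse, the signs leave three cases.

*A family term and a parent term at level $Z$.* Let $A=\mathrm{fa}(v)$ and $A'=\mathrm{pa}(c)$. Proposition 8, applied to $c$ and to $v$, shows that $A'\subseteq A$ and that $A'$ meets $\mathrm{De}(v)$. Hence $v\in A'$.

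Suppose that both separations in R1 fail. Then in one model $h_A$ is not a function of $X_{A'}$. In another, $F=\mathbb E[f\mid X_A]$ is not a function of $X_{A'}$, for some function $f$ of $X_Z$. Their product has two configurations $a^0,a^1$ of $A$ that agree on $A'$ and at which both $h_A$ and $F$ differ.

Flag these two configurations. Since $v\in A'$, the new $h_{A'}$ equals $\mathbb E[h_A\mid\xi=1]$ on the event $\xi=1$. Thus

$$\mathbb E[f\xi\,(h_A-h_{A'})]=P(\xi=1)\,\mathrm{Cov}(F,h_A\mid\xi=1)\ne0 .$$

Since $v\in\mathrm{An}(Z)$, the variable $f\xi$ is a function of the new $X_Z$. This contradicts equivalence, so R1 applies.

*A family term and the target term at level $Z$.* Let $A=\mathrm{fa}(v)$. If $S\not\perp Z\mid A$, some model has $\mathrm{Cov}(f,w\mid X_A=a)\neq0$ for a function $f$ of $X_Z$ and a configuration $a$. After flagging $\{a\}$, the variable $f\xi$ is a function of $X_Z$, and

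$$\mathbb E[f\xi\,(h_Z-h_A)]=\mathbb E[f\xi\,(w-h_A)]=P(a)\,\mathrm{Cov}(f,w\mid a)\neq0 .$$

This contradicts equivalence, so R2 applies.

*Terms at different levels.* Let $(A,B)\equiv(A',E)$. Conditioning on $X_E$ gives $(A,B)\equiv(A,E)\equiv(A',E)$. Hence $r(A)\subseteq E$ by Proposition 9. It suffices to prove $r(A')\subseteq E$, for then $h_A=h_{A'}$ in all models, and Equation 2 gives R3. Because the signs are opposite, either both terms are family terms or neither is.

- Suppose $A=\mathrm{fa}(v)$ and $A'=\mathrm{fa}(c)$. Then $v\in r(A)\subseteq E$. Proposition 8 at level $E$ applies to both $v$ and $c$, and gives $c\in\mathrm{De}(v)$ and $v\in\mathrm{De}(c)$. So $A'=A$.
- Suppose $A'=\mathrm{pa}(c)$. By Proposition 8, $A$ contains $A'$ and misses $\mathrm{De}(c)$. Since $c\in\mathrm{An}(E)$, this excludes $A=B$. So $A$ belongs to a parent term, and $A'\subseteq A=r(A)\subseteq E$ by Equation 3.
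- If $A'$ belongs to the target term, then $A'=E$. ■

**Proposition 11** *For any completed removal in Definition 2, there are sequences of admissible models and configurations along which $\rho\to\Lambda$ and $\rho\to\Lambda^{-1}$.*

**Proof** Given a population and a configuration $b$, associate with each term $t$, of set $A$, level $Z$, and source $j$, the distribution

$$\nu_t(u)=\sum_aP(X_{\mathrm{pa}(S_j)}=u\mid X_A=a)\,P(X_A=a\mid X_Z=z).$$

It does not depend on $w_j$, and

$$\mathbb E[h^j_A\mid z]=\sum_u\nu_t(u)\,w_j(u). \tag{6}$$

Equivalent terms always have the same distribution. For each inequivalent pair of terms of one source, choose a strictly positive population and a configuration at which their distributions differ. Take the product of these finitely many populations, with the tuple of configurations as $b$. (If there is no such pair, any population will do.) In the product, each $\nu_t$ is the product of its versions in the factors. So two terms of one source now have the same distribution exactly when they are equivalent.

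For each source, choose disjoint open neighborhoods of its distinct distributions $\nu_t$. Take the product of $N$ copies of the population, with $b$ repeated $N$ times. Set $w_j=1$ if the empirical distribution of the $N$ copies of $X_{\mathrm{pa}(S_j)}$ lies in the neighborhood of a surviving positive term of source $j$. Set $w_j=1/\Gamma_j$ otherwise. This model is admissible.

For a term $t$ of source $j$, let $\theta_t=1$ if $t$ is equivalent to a surviving positive term, and $\theta_t=1/\Gamma_j$ otherwise. The distribution associated with $t$ is now $\nu_t^{\otimes N}$. By Equation 6 and the law of large numbers, $\mathbb E[h^j_A\mid z]\to\theta_t$. The variable $h^j_A$ takes values in $[1/\Gamma_j,1]$, and $\theta_t$ is an endpoint of this interval. Therefore

$$\mathbb E\bigl[\,|h^j_A-\theta_t|\ \big|\ z\bigr]\to0 .$$

The number of factors is fixed, and all are uniformly bounded above and away from zero. Proposition 6 thus gives

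$$\rho\ \longrightarrow\ \prod_{t\text{ positive}}\theta_t\Big/\prod_{t\text{ negative}}\theta_t .$$

By Proposition 10, the two terms of a removed pair have the same $\theta_t$, and no surviving negative term is equivalent to a surviving positive one. The limit is therefore $\Lambda$. Exchanging the two values of each $w_j$ gives $\Lambda^{-1}$. ■

**Proof [Theorem 3]** By Proposition 10, removal proceeds within each equivalence class until one sign is exhausted. So the exponents do not depend on the order. Proposition 11 gives all the lower bounds.

For the upper bounds, rescale each $w_j$ to have maximum $1$. This leaves $P_j$ unchanged and puts every $h^j_A$ in $[1/\Gamma_j,1]$. An R3 pair contributes the same constant to $R_B$ and to $R_E$. If $K_Z$ is the product of the surviving factors at level $Z$, Proposition 6 becomes

$$\rho=\frac{\mathbb E[L_BK_B\mid b]}{\mathbb E[L_EK_E\mid e]} .$$

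If the target is the general population, no node of $T$ has source $\tau$, so there is no R2 pair. If $\kappa_j=0$ for all $j\neq\tau$, all terms of those sources are paired. In both cases Proposition 7 applies, and the numerator and denominator are weighted averages of $K_B$ and $K_E$. Hence

$$\frac{\min K_B}{\max K_E}\le\rho\le\frac{\max K_B}{\min K_E}.$$

A value of $K_B$ divided by a value of $K_E$ is a fraction which, for each $j$, has $\kappa_j$ numbers from $[1/\Gamma_j,1]$ in its numerator and as many in its denominator. It lies in $[\Lambda^{-1},\Lambda]$, which proves (a).

For (b), leave the R2 pairs uncancelled. There are at most two, and they have source $\tau$. Proposition 7 applies to the remaining pairs, and the same argument gives the bound $\Gamma_\tau^2\Lambda$.

For (c), if all exponents vanish, then (a) gives $\rho=1$. If one is positive, then (b) gives $\sup\rho\ge\Lambda>1$. ■

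**Proof [Corollary 5]** Take $Y=V$ and $E=\emptyset$, so that $T=\mathrm{An}(S)\setminus\{S\}$. The case $T=\emptyset$ is immediate. Otherwise, the only term at level $E$ is the target term, and R3 cancels it against the parent term of a parentless node of $T$.

At level $V$, the second separation in R1 means $\mathrm{fa}(v)=\mathrm{pa}(c)$, which implies the first. So R1 says that $c$ is an heir of $v$. R2 says that $\mathrm{pa}(S)\subseteq\mathrm{fa}(v)$. As $v$ is an ancestor of $S$, this forces $v\in\mathrm{pa}(S)$, so R2 says that $S$ is an heir of $v$. A node can be an heir only of its topologically last parent. Hence the family terms of all nodes with heirs can be cancelled together, and no others can. Theorem 3(a) gives the bounds and their sharpness.

We next claim that $\kappa=0$ if and only if $\mathrm{An}(S)$ can be listed as $v_1,\dots,v_k=S$ with

$$v_i\in\mathrm{pa}(v_{i+1})\subseteq\mathrm{fa}(v_i)\qquad(i<k). \tag{7}$$

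Choosing one heir for each node that has one splits $\mathrm{An}(S)$ into $\kappa+1$ directed chains. So $\kappa=0$ gives (7). Conversely, under (7) the families of the nodes after $v_i$ meet $\{v_1,\dots,v_i\}$ only within $\mathrm{pa}(v_{i+1})$. That set then separates $\mathrm{fa}(v_i)$ from $S$, and $v_{i+1}$ is an heir of $v_i$.

Condition (7) implies, by induction, that the members of each parent set are pairwise adjacent. So the graph is linearly ordered. Conversely, in a linearly ordered graph, start at $S$ and repeatedly move from the current node $c$ to its last parent $v$. At each step $\mathrm{pa}(c)\subseteq\mathrm{fa}(v)$, and hence $\mathrm{An}(c)=\{c\}\cup\mathrm{An}(v)$. This produces a list satisfying (7).

It remains to exclude $\kappa=1$. In that case there are two chains of heirs, $a_1,\dots,a_p$ and $c_1,\dots,c_q=S$. The node $a_p$ has a child in $\mathrm{An}(S)$, which must lie in the second chain. The inclusions $\mathrm{pa}(c_{l+1})\subseteq\mathrm{fa}(c_l)$ then give $a_p\in\mathrm{pa}(c_1)$.

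All parents of $c_1$ lie in the first chain. Suppose that one of them, $a_i$, is outside $\mathrm{fa}(a_p)$, and take the least $l>i$ with $a_i\notin\mathrm{pa}(a_l)$. Then $a_i\in\mathrm{fa}(a_{l-1})$, and the path $a_i\to c_1\to\dots\to S$ avoids $\mathrm{pa}(a_l)$. This is impossible because $a_l$ is an heir of $a_{l-1}$. Hence $\mathrm{pa}(c_1)\subseteq\mathrm{fa}(a_p)$. The two chains joined together satisfy (7), so $\kappa=0$, a contradiction. ■

## References

A. P. Armen and R. J. Evans. Towards characterising Bayesian network models under selection. arXiv:1811.05530, 2018.

E. Bareinboim, J. Tian, and J. Pearl. Recovering from selection bias in causal and statistical inference. In *Proceedings of AAAI*, 2014.

H. Chan and A. Darwiche. When do numbers really matter? *Journal of Artificial Intelligence Research*, 17:265–287, 2002.

H. Chan and A. Darwiche. A distance measure for bounding probabilistic belief change. *International Journal of Approximate Reasoning*, 38:149–174, 2005.

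L. Chen and J. M. Mooij. Complete causal identification from ancestral graphs under selection bias. arXiv:2603.26301, 2026.

F. Cozman. Robustness analysis of Bayesian networks with global neighborhoods. Technical Report CMU-RI-TR-96-42, Carnegie Mellon University, 1997.

M. J. Druzdzel and F. J. Díez. Combining knowledge from different sources in causal probabilistic models. *Journal of Machine Learning Research*, 4:295–316, 2003.

G. Duarte. A general approach for assessing sensitivity to violations of causal assumptions. arXiv:2611.02239, 2026.

D. Geiger and J. Pearl. Logical and algorithmic properties of conditional independence and graphical models. *Annals of Statistics*, 21:2001–2021, 1993.

F. R. Guo, E. Perković, and A. Rotnitzky. Variable elimination, graph reduction and the efficient g-formula. *Biometrika*, 110:739–761, 2023.

S. L. Lauritzen, A. P. Dawid, B. N. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 20:491–505, 1990.

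C. Meek. Strong completeness and faithfulness in Bayesian networks. In *Proceedings of UAI*, 1995.

T. Richardson and P. Spirtes. Ancestral graph Markov models. *Annals of Statistics*, 30:962–1030, 2002.

P. R. Rosenbaum. Sensitivity analysis for certain permutation inferences in matched observational studies. *Biometrika*, 74:13–26, 1987.

A. Rotnitzky and E. Smucler. Efficient adjustment sets for population average causal treatment effect estimation in graphical models. *Journal of Machine Learning Research*, 21(188), 2020.

R. D. Shachter. Bayes-Ball: The rational pastime. In *Proceedings of UAI*, 1998.

L. H. Smith and T. J. VanderWeele. Bounding bias due to selection. *Epidemiology*, 30:509–516, 2019.

J. van Oostrum, P. van Hintum, and N. Ay. Inversion of Bayesian networks. arXiv:2212.10649, 2022.
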